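# When Punishing Hatred Backfires: Sharp Thresholds under Utilitarian Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of utilitarian beliefs of Nait El Barj and Sautory, agents choose whether to listen to a hateful leader or to a policymaker and then reach a consensus. On the basis of a large population with uniform preferences, those authors recommend raising the punishment for hatred. We determine how far this recommendation extends to arbitrary finite societies that start without hatred. An increase of one percent can move the limiting consensus from 0.1 to above 0.9. However, if the consensus converges under both punishments, multiplying the punishment by at least 4/3 never raises its limit, and we find the exact safe factor at every level of hatred. If convergence is assumed only under the lower punishment, a factor of 3/2 is safe for the long-run average. With arbitrary finite menus of information sources, the latter factor becomes 2. All three constants are optimal. Without a convergence assumption no factor is safe, and in the two-source model the worst-case rise in average hatred equals the old punishment divided by the new one.

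> *"Pay Enough or Don't Pay at All"* – title of Gneezy and Rustichini (2000).

## 1 Introduction and motivation

Deterring each person is not the same as deterring a group. Think of a neighbourhood in which a rumour against a minority is slowly gaining ground. A stiffer penalty persuades some residents to wait before repeating it. When they finally do, the rumour is already better established, and their support carries it further than it would have gone earlier. It may then reach people who would otherwise never have believed it.

Nait El Barj and Sautory (2024) provide a model in which this possibility can be examined. Their agents weigh the pleasure of blaming a scapegoat against a punishment $\chi$. For a large population with independent uniform preferences, they find that equilibrium hatred falls with $\chi$, and they conclude that policy should raise it. For other populations they describe steady states and cycles, but they do not compare long-run hatred across punishments.

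We make this comparison for every finite society. Call a factor $\rho>1$ *safe* if replacing $\chi$ by $\rho\chi$ cannot raise long-run hatred. Which factors are safe depends on what is known about the dynamics.

| Sources of information | The consensus converges under | Quantity compared | Safe factors |
|---|---|---|---|
| Leader and policymaker | both punishments | limit | exactly $\rho\ge 4/3$ |
| Leader and policymaker | the lower punishment | time average | exactly $\rho\ge 3/2$ |
| Any finite menus | the lower punishment | time average | exactly $\rho\ge 2$ |
| Leader and policymaker | no assumption | time average | none |

In the first row we obtain more. If the limit under the lower punishment is $h\in(0,1)$, the smallest safe factor is
$$R(h)=\frac{1+h+\sqrt{(1-h)(1+3h)}}{2}.$$
In the last row, the supremum of the possible rise in hatred is exactly $1/\rho$.

Our contribution therefore has two sides. Examples with at most four agents show that the recommendation fails for small increases. Matching bounds show that, once a society settles, a large enough increase cannot backfire, whatever its size, network and preferences.

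Section 2 recalls the model and gives a numerical example. Section 3 discusses earlier work. Section 4 states and interprets the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

We use the model of Section 4.2 of Nait El Barj and Sautory (2024). Social groups do not communicate with one another, so we consider a single group of $n$ agents and call it a *society*. Agent $i$ has a taste for blame $\sigma_i\in(0,1)$. She gives credibility $\phi_i\in(0,1)$ to the leader and $1-\phi_i$ to the policymaker.

Each period begins with a consensus $c\in[0,1]$, the level of hatred. An agent may sample the policymaker's signal 0, keep the consensus, or sample the leader's signal 1. As in the computations of the original paper, the policymaker's signal is set to exactly 0. The three options give the following beliefs and psychological payoffs.

| Option $j$ | Belief $\mu_i^j(c)$ | Payoff $v_i^j$ |
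|---|---|---|
| $P$ (policymaker) | $\phi_i c$ | $-(1-\phi_i)$ |
| $C$ (consensus) | $c$ | $0$ |
| $L$ (leader) | $\phi_i+(1-\phi_i)c$ | $\phi_i$ |

Under punishment $\chi$, agent $i$ picks an option $j_i$ that maximises
$$\chi\,\bigl(1-2\mu_i^j(c)\bigr)+\sigma_i v_i^j .$$
Ties may be broken in any way, and differently in different periods. Communication as in DeGroot (1974) then produces the next consensus
$$\sum_i w_i\,\mu_i^{j_i}(c),$$
where the influence weights $w_i>0$ sum to one. The network matters only through these weights, and every such vector of weights comes from some network.

We fix two punishments $0<\chi<\chi'<1/2$ and put
$$\rho=\chi'/\chi,\qquad s_i=\sigma_i/(2\chi).$$
The bound $1/2$ excludes the trivial case in which hatred never starts. Let $(c_t)$ and $(c'_t)$ be consensus paths of the same society under $\chi$ and $\chi'$, with $c_0=c'_0=0$. Their long-run averages are
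$$H=\limsup_{T\to\infty}\frac1T\sum_{t<T}c_t,\qquad H'=\limsup_{T\to\infty}\frac1T\sum_{t<T}c'_t .$$

Examples are easiest to describe with two limiting types of agent. Let $r=1$ under $\chi$ and $r=\rho$ under $\chi'$.

- A *follower* has $\phi_i=1$. She is *active* when $r(1-c)<s_i$, and then believes 1.
- A *resistant* has $\phi_i=0$. She is *active* when $rc>s_i$, and then believes 0.

An inactive agent believes $c$. An *instigator* is a follower with $\rho<s_i<1/(2\chi)$, who is therefore always active. Lemma 4 in the Appendix converts our examples into examples with every $\phi_i\in(0,1)$.

**Example.** Let $\chi=0.25$ and $\chi'=0.3$, and consider four agents.

| Agent | Type | $w_i$ | $\sigma_i$ | Active under $\chi$ | Active under $\chi'$ |
|---|---|---|---|---|---|
| 1 | instigator | 0.2 | 0.75 | always | always |
| 2 | follower | 0.175 | 0.45 | $c>0.1$ | $c>0.25$ |
| 3 | resistant | 0.375 | 0.225 | $c>0.45$ | $c>0.375$ |
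| 4 | follower | 0.25 | 0.245 | $c>0.51$ | $c>0.591\ldots$ |

The two paths are
$$(c_t)=(0,\ 0.2,\ 0.5,\ 0.5,\ \dots),\qquad (c'_t)=(0,\ 0.2,\ 0.36,\ 0.6,\ 0.625,\ 0.625,\ \dots).$$
The higher punishment moves every threshold in the intended direction. But it delays agent 2 by one period, so she joins at 0.36 instead of 0.2. The resulting jump passes the threshold of agent 4, whose support then keeps hatred high.

## 3 Behavioural evidence and related literature

It is well known that incentives can have perverse effects. Gneezy and Rustichini (2000) find experimentally that small payments can lower performance relative to no payment, while larger payments do better. Building on Akerlof and Dickens (1982), Dickens (1986) argues that cognitive dissonance can make harsher punishment increase crime. Acemoglu and Jackson (2017) show that a law in strong conflict with prevailing norms can backfire when enforcement relies on private citizens, and that gradual tightening can do better.

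The mechanism here is different. At any given consensus, a higher punishment weakly lowers the belief that every agent chooses. The reversal comes entirely from the path of the consensus. In this respect our examples are closest to those of Chikina and Pegden (2020), in which uniformly lower time-varying transmission rates produce a larger epidemic.

Standard comparative statics does not settle our question. Milgrom and Roberts (1994) order the extreme fixed points of maps that are continuous except for upward jumps. Echenique (2002) compares the limits of adaptive dynamics under complementarities. Our consensus map jumps up when an agent turns to the leader and down when one turns to the policymaker, and we ask which outcome is actually reached. Related opposing thresholds appear in Granovetter and Soong (1986). One of our tools, Lemma 1, is the familiar revealed-preference device of adding two optimality inequalities.

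The model itself is due to Nait El Barj and Sautory (2024), who draw on Yariv (2002) and Glaeser (2005). Their Proposition 5 is the closest earlier result. We know of no earlier bound on the size of a safe increase in this model.

Their formula $1-\chi$ for the uniform population needs a small correction, because its derivation factors the expectation of two dependent variables. For $c>1/2$, the large-population map is $c/2+\mathbb E[\Delta(1-2\chi\Delta)]$ with $\Delta$ uniform on $[1-c,c]$. Its fixed point solves $c=1-\chi-\chi(2c-1)^2/3$. This still decreases with $\chi$, so their qualitative conclusion for that population stands. Our proofs use neither this formula nor their claim of eventual periodicity.

## 4 Application of the model to the punishment of hatred

Each proposition has a guarantee (part 1) and a matching example (part 2). The guarantees remain valid if the second path starts from any $c'_0\le\liminf_t c_t$. In particular, they cover an increase imposed on a society that is already at its limit.

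### 4.1 A world at rest

We begin with societies whose consensus converges under the lower punishment.

**Proposition 1.** *Let $h\in(0,1)$.*

1. *If $\rho\ge R(h)$, then every society with $c_t\to h$ has $\liminf_t c'_t\le h$.*
2. *If $1<\rho<R(h)$, there is a society of four agents with $c_t\to h$ and $c'_t\to h'>h$. The limit $h'$ can be taken arbitrarily close to*
$$1-\frac{(1-h)(\rho-1)}{h(\rho-h)}.$$

*The maximum of $R$ is $R(2/3)=4/3$. Consequently, $\lim c'_t\le\lim c_t$ holds in every society where both limits exist if and only if $\rho\ge4/3$.*

For $h=0.1$ and $\rho=1.01$, the displayed value exceeds 0.9. Taking $h$ small and then $\rho$ close to 1 shows that an arbitrarily small increase can replace almost no hatred by almost complete hatred.

The formula for $R$ has a simple reading in terms of the limiting types. To pass $h$, the consensus must jump from a level of at most $h/\rho$, since above that level the old resistants are all active. The followers who cause the jump have weight at most $h/\rho$. Otherwise they and the resistants who balance them at $h$ would leave too little weight for new recruits. After the jump, the distance to 1 is thus at least $(1-h/\rho)^2$. New recruits join only when this distance is at most $(1-h)/\rho$. The two quantities are equal at $\rho=R(h)$. The proof shows that intermediate credibilities cannot improve on this.

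A policymaker may see that hatred has settled without knowing whether it would settle under the new punishment. She then needs a larger margin.

**Proposition 2.**

1. *If $\rho\ge3/2$, then every society with $c_t\to h$ has $H'\le h$.*
2. *If $1<\rho<3/2$, there is a society of three agents in which $c_t$ converges to some $h$, while $c'_t$ approaches a cycle of period two with average above $h$.*

Part 1 places no restriction on the new path. Hatred may exceed $h$ infinitely often, but each such episode is offset by the low period that precedes it. In part 2, the higher punishment activates an additional resistant. She pushes hatred so low that all resistance stops, and hatred rebounds.

### 4.2 A world that oscillates

We now drop the assumption that the original consensus converges.

**Proposition 3.**

1. *In every society, $\ \sup_t c'_t\le\liminf_t c_t+\chi/\chi'$.*
2. *For every $\rho>1$ and $\varepsilon>0$, there is a society of four agents in which $c_t$ approaches a cycle with average $H<\varepsilon$, while $c'_t$ converges to a limit above $\chi/\chi'-\varepsilon$.*

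*Consequently, the supremum of $H'-H$ over all societies is $\chi/\chi'$.*

In the example, hatred under the lower punishment is small most of the time. Rare surges provoke a broad reaction that resets it. Under the higher punishment a small resistant halts the rise just before that reaction would begin, and hatred stays where it is. Doubling the punishment can thus raise average hatred from nearly 0 to nearly $1/2$. Part 1 shows that the rise cannot exceed $1/2$, even if we compare the highest point of the new path with the long-run lowest point of the old one.

### 4.3 A world with many sources

Nait El Barj and Sautory allow general signals before reducing the choice to two. To see what this reduction changes, give each agent any finite menu of sources, which she may also ignore. A source with signal $x\in[0,1]$ and trust $\lambda\in[0,1]$ gives belief $\lambda x+(1-\lambda)c$ and payoff $v=2\lambda(x-1/2)$, as in their general model.

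**Proposition 4.** *Allow arbitrary finite menus.*

1. *If $\rho\ge2$, then every society with $c_t\to h$ has $H'\le h$.*
2. *If $1<\rho<2$, there is a society of four agents, each with one fully trusted source, in which $c_t\to1/2$ and $c'_t$ converges to a limit above $1/2$.*

With general sources the threshold is therefore 2 for both limits and averages. Part 1 does not use the formula for $v$. It holds for any psychological payoffs that depend neither on the consensus nor on the punishment.

## 5 Conclusion

In this model, whether a higher punishment can backfire depends on the size of the increase. In a society that settles, the safe factor is $4/3$, $3/2$ or $2$, according to what is known about the new dynamics and the available information. Using these factors requires no knowledge of preferences or of the network. In a society that oscillates no factor is safe, although with two sources the possible harm shrinks as $1/\rho$.

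These are worst-case results, and they do not say how common backfire is. Our examples also compare two histories that start without hatred. For an increase imposed on a society already at rest the guarantees hold, but we have not determined the best constants.

## References

Acemoglu, D., and Jackson, M. O. (2017). "Social Norms and the Enforcement of Laws". *Journal of the European Economic Association* 15(2): 245–295.

Akerlof, G. A., and Dickens, W. T. (1982). "The Economic Consequences of Cognitive Dissonance". *American Economic Review* 72(3): 307–319.

Chikina, M., and Pegden, W. (2020). "Failure of Monotonicity in Epidemic Models". arXiv:2004.15018.

DeGroot, M. H. (1974). "Reaching a Consensus". *Journal of the American Statistical Association* 69(345): 118–121.

Dickens, W. T. (1986). "Crime and Punishment Again: The Economic Approach with a Psychological Twist". *Journal of Public Economics* 30(1): 97–107.

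Echenique, F. (2002). "Comparative Statics by Adaptive Dynamics and the Correspondence Principle". *Econometrica* 70(2): 833–844.

Glaeser, E. L. (2005). "The Political Economy of Hatred". *Quarterly Journal of Economics* 120(1): 45–86.

Gneezy, U., and Rustichini, A. (2000). "Pay Enough or Don't Pay at All". *Quarterly Journal of Economics* 115(3): 791–810.

Granovetter, M., and Soong, R. (1986). "Threshold Models of Interpersonal Effects in Consumer Demand". *Journal of Economic Behavior and Organization* 7(1): 83–99.

Milgrom, P., and Roberts, J. (1994). "Comparing Equilibria". *American Economic Review* 84(3): 441–459.

Nait El Barj, H., and Sautory, T. (2024). "Utilitarian Beliefs in Social Networks: Explaining the Emergence of Hatred". arXiv:2401.07178.

Yariv, L. (2002). "I'll See It When I Believe It: A Simple Model of Cognitive Consistency". Working paper.

## A Appendix: Proofs

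### Preliminaries

After dividing utility by $2\chi$ and dropping a constant, agent $i$ maximises $s_iv_i^j-r\mu_i^j(c)$, where $r\in\{1,\rho\}$. Put
$$\Delta_i(c)=\mu_i^L(c)-\mu_i^P(c)=\phi_i(1-c)+(1-\phi_i)c>0 .$$
The three pairwise comparisons are
$$C\succeq P\iff s_i\ge rc,\qquad L\succeq C\iff s_i\ge r(1-c),\qquad L\succeq P\iff s_i\ge r\Delta_i(c),\tag{1}$$
with indifference exactly at equality.

A profile of options $(j_i)$ defines a *branch* $\ell=\sum_iw_i\mu_i^{j_i}$, which is a nondecreasing affine map of $[0,1]$ into itself. The branch is *optimal at* $(c,\chi)$ if every $j_i$ is optimal at consensus $c$ and punishment $\chi$.

There are finitely many profiles, and each is optimal on a closed set. This gives the following *closure property*: if $(c_t,c_{t+1})\to(p,m)$ along a subsequence, then some branch optimal at $(p,\chi)$ has $\ell(p)=m$. The same holds under $\chi'$.

We write $c\to c^+$ for a step of the path $(c'_t)$.

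**Lemma 1.** *Let $\ell$, of slope $z$, be optimal at $(p,\chi)$. Let $\ell'$, of slope $z'$, be optimal at $(c,\chi')$. Then*
$$(\rho-1)\bigl(\ell'(c)-\ell(p)\bigr)\le(\rho z-z')(c-p).\tag{2}$$
*Under a fixed punishment, a branch that is optimal at a strictly higher consensus has a weakly smaller slope.*

*Proof.* Let $V$ and $V'$ be the values of $\sum_iw_is_iv_i^{j_i}$ for the two profiles. Optimality gives
$$\rho\bigl(\ell'(c)-\ell(c)\bigr)\le V'-V\le\ell'(p)-\ell(p).$$
Substituting $\ell(c)=\ell(p)+z(c-p)$ and $\ell'(p)=\ell'(c)-z'(c-p)$ yields (2). With equal punishments, the same calculation gives $0\le(z-z')(c-p)$. ∎

In the setting of Lemma 1, say that an agent *moves up* if her option in $\ell'$ is higher than her option in $\ell$, in the order $P<C<L$. Her *gain* is the difference between the beliefs that these two options give at $c$. Since $\mu_i^P\le\mu_i^C\le\mu_i^L$, the difference $\ell'(c)-\ell(c)$ is at most the weighted sum of the gains. If nobody moves up, then $\ell'\le\ell$ on all of $[0,1]$.

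**Lemma 2.** *Suppose that agent $i$ moves up.*

*(a) If $c>p$, then she moves to $L$, we have $\rho(1-c)\le1-p$, and her gain is at most $\phi_i(c-p)/(\rho-1)$. If she comes from $P$, then $\phi_i>1/2$.*

*(b) If $c\le p$, then she comes from $P$, we have $s_i\le p$ and $\rho c\le p$, and her gain is at most $p/\rho$. If she moves to $L$, then $\phi_i<1/2$ and $\rho\le2p$.*

*Proof.* By (1), the three possible moves require:

- from $P$ to $C$: $\rho c\le s_i\le p$;
- from $C$ to $L$: $\rho(1-c)\le s_i\le1-p$;
- from $P$ to $L$: $\rho(1-c)\le s_i\le p$ and $\rho\Delta_i(c)\le s_i\le\Delta_i(p)$.

The inequality $\rho\Delta_i(c)\le\Delta_i(p)$ can be written in either of the forms
$$\phi_i\bigl(\rho(1-c)-(1-p)\bigr)\le(1-\phi_i)(p-\rho c),\tag{3}$$
$$(\rho-1)\Delta_i(c)\le(2\phi_i-1)(c-p).\tag{4}$$

(a) The move from $P$ to $C$ is impossible. For a move from $C$ to $L$, the gain is $\phi_i(1-c)$, and $\rho(1-c)\le 1-p$ is equivalent to $(\rho-1)(1-c)\le c-p$. For a move from $P$ to $L$, the right side of (3) is negative, so $\rho(1-c)<1-p$. The gain is $\Delta_i(c)$, and (4) gives both the bound on it and $\phi_i>1/2$.

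(b) A move from $C$ to $L$ would give $\rho(1-c)\le s_i\le1-c$, which is impossible because $s_i>0$. For a move from $P$ to $C$, the gain is $c\le p/\rho$. For a move from $P$ to $L$, the left side of (3) is nonnegative, so $\rho c\le p$. The gain is $\Delta_i(c)\le s_i/\rho\le p/\rho$, and (4) gives $\phi_i<1/2$. Adding $\rho c\le p$ and $\rho(1-c)\le p$ gives $\rho\le2p$. ∎

**Lemma 3.** *Suppose that, for some $\theta\in(0,1]$, every step of $(c'_t)$ satisfies*
$$c^+-h\le\theta(h-c)\quad\text{when }c\le h,\tag{I}$$
$$c^+-h\le(1-\theta)(c-h)\quad\text{when }c>h.\tag{II}$$
*Then $H'\le h$.*

*Proof.* Let $y_t=\max(c'_t-h,0)$. In both cases $y_{t+1}\le y_t-\theta(c'_t-h)$. Summing gives $\sum_{t<T}(c'_t-h)\le y_0/\theta$ for every $T$. ∎

**Lemma 4.** *Consider a society of followers and resistants in which agent 1 is an instigator. Suppose that each of its two paths converges or is eventually periodic. Suppose also that the closure of each path avoids the activation thresholds for the corresponding punishment.*

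*After an arbitrarily small change of the $s_i$ that preserves both paths, the following holds. Every sufficiently close society with all $\phi_i\in(0,1)$ has unique paths, and its sequences of choices do not depend on the perturbation. These paths converge, or approach a cycle, as the original ones do. They tend to the original paths uniformly in $t$ as the perturbation vanishes.*

*Proof.* The closures of the two paths are compact and countable. We can therefore move each $s_i$ slightly, without changing who is active, so that it differs from both $rc$ and $r(1-c)$ throughout the closure of the path with factor $r$. For a limiting type, $\Delta_i(c)$ equals $c$ or $1-c$. By compactness, all the differences compared in (1) are then bounded away from zero along both paths.

Hence, for nearby parameters and any consensus close to the original one at time $t$, the optimal profile is unique and independent of the perturbation. The required closeness does not depend on $t$. At the limiting parameters this profile reproduces the original step. For a small perturbation, its branch changes by at most an arbitrarily small $\delta$, and it has slope at most $1-w_1/2$ because agent 1 chooses $L$.

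The distance $e_t$ between the perturbed and original paths thus satisfies $e_{t+1}\le(1-w_1/2)e_t+\delta$. By induction, $e_t\le2\delta/w_1$ for all $t$. Finally, the profiles are eventually constant or periodic. Their branches are contractions, so the perturbed path approaches a fixed point or a cycle. ∎

### Common setting for the guarantees in Propositions 1 and 2

Suppose that $c_t\to h$, and put $u=1-h$. By the closure property, some branch $\ell$ optimal at $(h,\chi)$ has $\ell(h)=h$. Moving up will always refer to this profile. Let $\mathcal P,\mathcal C,\mathcal L$ be the sets of agents choosing each option in it, and put
$$A=\sum_{\mathcal P}w_i(1-\phi_i),\qquad B=\sum_{\mathcal L}w_i\phi_i,\qquad S=A+B,\qquad z=1-S .$$
Then $\ell(c)=c-cA+(1-c)B$, so
$$A=uS,\qquad B=hS,\qquad\ell(c)=h+z(c-h).$$
The slope can also be written as
$$z=\sum_{\mathcal P}w_i\phi_i+\sum_{\mathcal C}w_i+\sum_{\mathcal L}w_i(1-\phi_i).\tag{5}$$

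An *overshoot* is a step $a\to a^+$ with $a\le h<a^+$. If there is none, then $c'_t\le h$ for all $t$ and both guarantees hold. We therefore assume that there is one.

Somebody moves up at every overshoot. By Lemma 2(b), $a\le h/\rho$, $\mathcal P\ne\emptyset$ and $h>0$. It follows that $A,u,S,B$ are all positive, that $\mathcal L\neq\emptyset$, and that $z<1$. In particular, no overshoot is possible when $h\in\{0,1\}$.

At an overshoot, let $D$ be the sum of $w_i\phi_i$ over the agents who move up to $L$. Only agents choosing $L$ raise their beliefs, so
$$1-a^+\ge(1-a)(1-B-D).\tag{6}$$

For a branch $\ell'$ optimal at $(c,\chi')$ with $c>h$, let $K$ be the sum of $w_i\phi_i$ over the agents who move up. Lemma 2(a) and (5) give
$$\ell'(c)-h\le\Bigl(z+\frac K{\rho-1}\Bigr)(c-h),\qquad K\le z.\tag{7}$$

### Proof of Proposition 1

The number $R(h)$ is the larger root of
$$Q(\rho)=(\rho-h)^2-\rho(1-h)=\Bigl(h-\frac\rho2\Bigr)^2+\frac34\rho\Bigl(\rho-\frac43\Bigr).$$
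Since $Q(1)<0$, a factor $\rho>1$ satisfies $\rho\ge R(h)$ exactly when $Q(\rho)\ge0$. The second expression shows that $R(h)\le4/3$, with equality exactly at $h=2/3$. The cases $h\in\{0,1\}$ were settled above, so the last assertion of the proposition follows from its two parts.

**Part 1.** Put $k=1-h/\rho$. The hypothesis is $k^2\ge u/\rho$. Suppose that $h'=\liminf_tc'_t>h$. We reach a contradiction in three steps.

*Step 1: the path jumps to a level that can be sustained.* Let $G$ be the set of $g\in(h,1]$ for which some branch optimal at $(g,\chi')$ has $\ell'(g)\ge g$. Since $\ell(g)<g$, somebody moves up in such a branch. Lemma 2(a) gives
$$1-g\le u/\rho\qquad\text{for all }g\in G.\tag{8}$$
Thus $G$ is bounded away from $h$, and it is closed. The closure property, applied to a subsequence with $c'_t\to h'$, shows that $h'\in G$. Let $g=\min G\le h'$.

Every step from $(h,g)$ is strictly decreasing. If the path never reached $[g,1]$, it would eventually remain in $(h,g)$ and decrease, which would give $h'<g$. So it reaches $[g,1]$. Its first entry is an increasing step, and must therefore be an overshoot $a\to a^+\ge g$. Define $D$ at this overshoot and put $W=1-D$.

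*Step 2: sustaining that level limits the jump.* Define $K$ for a branch optimal at $(g,\chi')$ with $\ell'(g)\ge g$. By (7), $K\ge(\rho-1)S$.

The agents counted in $D$ belong to $\mathcal P$ and have $\phi_i<1/2$. Those counted in $K$ belong to $\mathcal C$, or belong to $\mathcal P$ and have $\phi_i>1/2$. The two sets are therefore disjoint. Since $\mathcal L\ne\emptyset$, (5) gives $K+D<1-S$. Hence
$$\rho S<W.\tag{9}$$
It follows that $1-B-D=W-hS>Wk$. Combining this with (6) and (8) gives
$$u/\rho>(1-a)Wk.\tag{10}$$

*Step 3: $(1-a)W\ge k$.* Put $e=h/\rho-a\ge0$, so that $1-a=k+e$. We claim that $D\le We$. This is clear if $D=0$.

If $D>0$, Lemma 2(b) gives $\rho\le2h$, that is, $k\le1/2$. Then $u\le\rho k^2\le\rho k/2$, and so $\rho(1-a)-u\ge u$. By (3), every agent counted in $D$ satisfies $\phi_iu\le(1-\phi_i)\rho e$. Summing with weights and using (9), we obtain
$$Du\le A\rho e=uS\rho e\le uWe,$$
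which proves the claim.

Therefore $(1-a)W\ge kW+D\ge k$. Now (10) gives $u/\rho>k^2$, contrary to the hypothesis.

**Part 2.** Put $u=1-h$. The inequality $Q(\rho)<0$ says exactly that we can choose $S$ with
$$\frac{\rho-1}{h(\rho-h)}<S<\frac1\rho .$$
Put $A=uS$, $B=hS$ and $y=u/(1-B)$. Then $\rho-h<y<1$. By excluding countably many values of $S$, we may assume that $\log\rho/\log y$ is irrational.

Let $\eta=1-y^{1/N}$, with the integer $N$ so large that $\eta<B$ and $\rho-(1-\eta)y<h$. Let $N'$ be the first $t$ with $\rho(1-\eta)^t\le y$, and put $y'=\rho(1-\eta)^{N'}$. Irrationality excludes $y'=y$, so $(1-\eta)y<y'<y$. All the intervals in the following table are therefore nonempty.

| Agent | Type | Weight | $s_i$ |
|---|---|---|---|
| 1 | instigator | $\eta$ | $s_1>\rho$ |
| 2 | follower | $B-\eta$ | $y<s_2<y'/(1-\eta)$ |
| 3 | resistant | $A$ | $\rho-y'<s_3<h$ |
| 4 | follower | $1-S$ | $\max\{y'(1-B),\rho A\}<s_4<u$ |

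*Under $\chi$.* We have $1-c_t=(1-\eta)^t$ for $t\le N$, and agent 2 first becomes active at $t=N$. Agents 3 and 4 are inactive up to and including that time, because $c_t\le1-y<s_3$ and $1-c_t\ge y>u$. Thus $c_{N+1}=1-y(1-B)=h$. At $h$, exactly agents 1, 2 and 3 are active. The next consensus is $B+(1-S)h=h$.

*Under $\chi'$.* We have $1-c'_t=(1-\eta)^t$ for $t\le N'$, and agent 2 first becomes active at $t=N'$. Agents 3 and 4 are inactive up to and including that time, because $\rho c'_t\le\rho-y'<s_3$ and $\rho(1-c'_t)\ge y'>(1-B)y=u$. Thus $\rho(1-c'_{N'+1})=y'(1-B)<s_4$.

Whenever $\rho(1-c)<s_4$, all four agents are active and the next consensus is $1-A$. Since $\rho A<s_4$, the path stays at $h'=1-uS>h$. Taking $S$ near its lower bound gives the value in the statement.

It remains to apply Lemma 4 while keeping the first limit equal to $h$. After the perturbation, that limit is $\tilde B/(\tilde A+\tilde B)$. Here $\tilde A$ is the sum of $w_i(1-\phi_i)$ over those who eventually choose $P$, and $\tilde B$ is the sum of $w_i\phi_i$ over those who eventually choose $L$. These numbers are close to $A$ and $B$. Multiply the weights of the latter agents by $h\tilde A/(u\tilde B)$ and renormalise. This factor is close to 1, so no choice changes, and the limit becomes exactly $h$. ∎

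### Proof of Proposition 2

**Part 1.** We use the common setting and apply Lemma 3. Condition (I) needs checking only at overshoots. Put
$$\alpha=2h/3,\qquad\tau=1-2u/3 .$$
Since $\rho\ge3/2$, Lemma 2 shows that every overshoot starts at some $a\le\alpha$, and that nobody moves up at a point of $(\alpha,\tau)$. Every branch used in that interval therefore satisfies $\ell'\le\ell$. We obtain two versions of (II):

- it always holds with $\theta=1-3z$, by (7);
- it holds with $\theta=S$ if the path stays below $\tau$.

Any $\theta$ that satisfies (I) is positive, because an overshoot exists.

*Case a: $h\ge3/4$.* At an overshoot, $1-a\ge1-\alpha\ge2u$. The slope $z'$ of the branch used satisfies $z'(1-a)\le1-a^+\le u$, so $z'\le1/2$. By (2),
$$\tfrac12(a^+-h)\le(\rho-1)(a^+-h)\le(z'-\rho z)(h-a)\le\bigl(\tfrac12-\tfrac32z\bigr)(h-a).$$
So (I) holds with $\theta=1-3z$.

In the remaining cases $h<3/4$. Then $\rho>2h$, so $D=0$ at every overshoot. If the agents choosing $L$ at an overshoot have $\sum w_i\phi_i\le b$, then $a^+\le a+(1-a)b$. Since $(1-a)/(h-a)$ increases with $a$, and $a\le\alpha$, we get
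$$\frac{a^+-h}{h-a}\le\frac{(1+2u)\,b}{h}-1.\tag{11}$$
We may always take $b=B=hS$.

*Case b: $h<3/4$ and the path reaches $[\tau,1]$.* Steps from $(h,\tau)$ decrease, so the first entry is an overshoot. By (6),
$$\frac{2u}3\ge(1-\alpha)(1-B)=\frac{1+2u}3\,(u+hz).$$
Thus $(1+2u)hz\le u(1-2u)$. This forces $u\le1/2$ and $2hz\le1-2u$. The last inequality is equivalent to $(1+2u)S-1\le1-3z$. By (11), condition (I) holds with $\theta=1-3z$.

*Case c: $1/2\le h<3/4$ and the path stays below $\tau$.* Here $(1+2u)S-1\le2S-1\le S$. By (11), condition (I) holds with $\theta=S$.

*Case d: $h<1/2$ and the path stays below $\tau$.* Suppose first that there are finitely many overshoots. Then the path either eventually stays in $[0,h]$, or eventually stays in $(h,\tau)$ and converges to $h$. In both cases $H'\le h$. So assume that there are infinitely many.

Let $\mathcal Z=\{i:s_i\ge\rho(1-\alpha)\}$ and $b=\sum_{\mathcal Z}w_i\phi_i$. Anyone who chooses $L$ at a point $a\le\alpha$ belongs to $\mathcal Z$. Hence $b>0$, and (11) holds with this $b$.

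Since $h<u$, we have $\tau<1-\alpha$. For $c\in(\alpha,\tau)$, the numbers $c$, $1-c$ and $\Delta_i(c)$ are therefore all below $1-\alpha$. By (1), every member of $\mathcal Z$ chooses $L$ there. So every branch used in $(\alpha,\tau)$ has intercept at least $b$.

Take any time $t$ with $c'_t>h$. Another overshoot follows, so there is a first $t'\ge t$ with $c'_{t'+1}\le\alpha$. The branch used at time $t'$ has intercept at least $b$ and maps $c'_{t'}>\alpha$ into $[0,\alpha]$. Thus $b\le\alpha$, and the slope of that branch is at most $1-b/\alpha$.

From time $t$ to time $t'$, every step satisfies $c^+\le\ell(c)$. Hence either $t'=t$ or $c'_{t'}<c'_t$. By Lemma 1, the branch $\ell'$ used at time $t$ also has slope at most $1-b/\alpha$. Since $\ell'(h)\le\ell(h)=h$, condition (II) holds with $\theta=b/\alpha\in(0,1]$.

Finally, the right side of (11) is at most $3b/h-1=2\theta-1\le\theta$. So (I) holds as well.

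**Part 2.** Choose $0<b<3-2\rho$ and put $g=2b-b^2$. Then $\rho b<(b+g)/2$, and we choose $h$ strictly between these two numbers. Take the following agents:

1. an instigator of weight $b$;
2. a resistant of weight $b(1-h)/h$, with $\rho b<s_2<h$;
3. a resistant of weight $1-b/h$, with $g<s_3<\rho g$.

Both paths begin with $0,b,g$. Under $\chi$, exactly agents 1 and 2 are active on $[h,g]$. The map there is $c\mapsto b+(1-b/h)c$, so the path decreases to $h$.

Under $\chi'$, all three agents are active at $g$, and the next consensus is $b$. The path alternates between $b$ and $g$, with average $(b+g)/2>h$. Lemma 4 completes the proof. ∎

### Proof of Proposition 3

**Part 1.** Let $m=\liminf_tc_t$. There is nothing to prove if $m\ge1-1/\rho$, so assume that $m<1-1/\rho$. Choose a subsequence along which $c_{t+1}\to m$ and $c_t\to p$. Then $p\ge m$, and some branch $\ell$ optimal at $(p,\chi)$ has $\ell(p)=m$. We show that no step under $\chi'$ leaves $[0,M]$, where $M=m+p/\rho$.

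If $c\le p$, Lemma 2(b) gives $c^+\le\ell(c)+p/\rho\le M$.

If $p<c\le M$, then $\rho(1-c)\ge\rho(1-m)-p>1-p$. By Lemma 2(a) nobody moves up, so $c^+\le\ell(c)\le m+(c-p)\le c$.

Hence $c'_t\le M\le m+1/\rho$ for every $t$.

**Part 2.** We may assume that $\varepsilon<1/(2\rho)$. Choose $0<\eta<\beta<\varepsilon/2$ algebraically independent over $\mathbb Q(\rho,\varepsilon)$. This condition serves only to avoid coincidences, and it allows $\eta$ to be arbitrarily small with $\beta$ fixed. Agent 1 is an instigator of weight $\eta$. Agent 2 is a follower of weight $\beta-\eta$, with $s_2=1-\varepsilon/2$.

Call a path *free* if it is generated by these two agents while the remaining weight keeps the consensus. Each step multiplies $1-c$ by $1-\eta$ or by $1-\beta$. A free path thus increases to 1 in steps of at most $\beta$. If it starts from 0 or $\beta$, then $1-c$ is always a monomial in $1-\eta$ and $1-\beta$. In particular, it never meets the threshold of agent 2.

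Let $h'$ be the first point above $1/\rho-\varepsilon$ on the free path from 0 under $\chi'$. Then $\varepsilon<h'<1/\rho-\varepsilon/2$. The number
$$1-\rho h'=(1-\rho)+\rho(1-h')$$
is not a monomial in $1-\eta$ and $1-\beta$. So the free paths from 0 and $\beta$ under $\chi$ both avoid $\rho h'$. Choose $s_3<\rho h'<s_4$ so close to $\rho h'$ that:

- these two free paths avoid $[s_3,s_4]$;
- $s_4<1-\varepsilon/2$;
- $s_3/\rho$ exceeds the point that precedes $h'$ on the free path under $\chi'$.

Let $b\in\{\eta,\beta\}$ be the weight of the followers active at $h'$ under $\chi'$, and put $A=b(1-h')/h'$. Agents 3 and 4 are resistants with parameters $s_3,s_4$ and weights $A$ and $1-\beta-A$. The last weight is positive because $\beta+A\le\beta/h'<1$.

*Under $\chi'$.* The path is free until it reaches $h'$. There agent 3 is active and agent 4 is not. The next consensus is $h'+(1-h')b-h'A=h'$.

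*Under $\chi$.* The path is free until it exceeds $s_4$. All four agents are then active, and the consensus falls to $\beta$. From there it is again free until it exceeds $s_4$, so it is eventually periodic.

Each cycle spends at least $(\varepsilon/2-\beta)/\eta$ periods below $\varepsilon/2$. Each upward step from above $\varepsilon/2$ has length at least $\beta\varepsilon/2$, so a cycle spends at most $2+2/(\beta\varepsilon)$ periods above $\varepsilon/2$. For small $\eta$, this gives $H<\varepsilon$. Lemma 4 completes the example.

Part 1 gives $H'-H\le1/\rho$, and the example gives $H'-H>1/\rho-2\varepsilon$. This proves the last assertion. ∎

### Proof of Proposition 4

**Part 1.** The closure property and Lemmas 1 and 3 hold for arbitrary finite menus, with the same proofs. All branches still have slopes in $[0,1]$. Let $\ell$ be optimal at $(h,\chi)$, with $\ell(h)=h$ and slope $z$. By (2), every step satisfies
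$$(\rho-1)(c^+-h)\le\begin{cases}(1-\rho z)(h-c)&\text{if }c\le h,\\ \rho z\,(c-h)&\text{if }c>h.\end{cases}$$
If $\rho z\ge1$, the path never leaves $[0,h]$. Otherwise put $\theta=(1-\rho z)/(\rho-1)\in(0,1]$. Then (I) holds. Condition (II) also holds, because $\rho\ge2$ gives
$$\frac{\rho z}{\rho-1}=\frac1{\rho-1}-\theta\le1-\theta .$$
Lemma 3 yields $H'\le h$.

**Part 2.** Choose an integer $N$ so large that $\beta=1-2^{-1/N}$ is below both $1/4$ and $1/\rho-1/2$. Put $\kappa=\beta/(1-2\beta)<1/2$. Then
$$\kappa(1-1/\rho)<\kappa(1/2-\beta)=\beta/2 .$$
We can therefore choose $q\in(\rho/2,1)$ and $d$ with $\kappa(1-q/\rho)<d<\beta/2$. Define $\eta\in(0,\beta)$ by $1-\eta=(1-\beta)(1+2d)$. Each of the following agents has one source, with trust 1.

| Agent | Signal | Weight | $s_i$ |
|---|---|---|---|
| 1 | $1$ | $\eta$ | $\rho<s_1<1/(2\chi)$ |
| 2 | $1$ | $\beta-\eta$ | $\max\{1,\rho(1-\eta)\}<s_2<\rho$ |
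| 3 | $1/2-\kappa$ | $1/2-\beta$ | $q/2$ |
| 4 | $1/2+\eta/2$ | $1/2$ | $q/2$ |

An agent with signal $x$ strictly prefers to sample it when $s_i(2x-1)>r(x-c)$. Agents 1 and 2 thus behave as followers. Agents 3 and 4 sample when, respectively,
$$c>\frac12-\kappa\Bigl(1-\frac qr\Bigr)\qquad\text{and}\qquad c>\frac12+\frac\eta2\Bigl(1-\frac qr\Bigr).$$
Neither of them samples at any $c\le1/2-d$, under either punishment.

*Under $\chi$.* Agents 1 and 2 always sample. Since $1-(1-\beta)^{N-1}<1/2-\beta/2<1/2-d$, we have $c_t=1-(1-\beta)^t$ for $t\le N$, and $c_N=1/2$. At that point agent 3 samples and agent 4 does not. The next consensus is $1/2+\beta/2-(1/2-\beta)\kappa=1/2$.

*Under $\chi'$.* Agent 2 abstains in the first period only. Hence $1-c'_t=(1-\eta)(1-\beta)^{t-1}$ for $1\le t\le N+1$, which gives $c'_N=1/2-d$ and $c'_{N+1}=1/2+\eta/2$. All four agents now sample, and the consensus becomes $1/2+\eta/4$. Since $q/\rho>1/2$, all four continue to sample at that level. The path therefore stays at $1/2+\eta/4>1/2$. ∎
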